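\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tabularx,fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}

\title{Gradient Correction in Multi-objective Learning:\\ A Convergence Proof With One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-objective gradient correction method (MoCo) of Fernando et al.\ approaches Pareto stationarity on non-convex problems, even with a fixed batch size and biased gradient estimates. Its main guarantee is a rate of $\cO(M^{1/2}K^{-1/12})$ for $M$ objectives and $K$ iterations. The existing proof shows that the weights follow the moving solution of a regularized quadratic program. We give a proof that uses no property of that solution. Each of the three updates of MoCo contributes one elementary inequality, and the sum of the three telescopes. For the same algorithm, hypotheses and step sizes, this gives the rate $\cO(M^{1/2}K^{-1/6})$. The other two convergence theorems for MoCo follow from the same sum.
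\end{abstract}

\section{Introduction}\label{sec:intro}

Training one model for several tasks leads to the stochastic multi-objective optimization (MOO) problem
\begin{equation}
\min_{x\in\R^d}\ F(x):=\big(f_1(x),\dots,f_M(x)\big),
\end{equation}
where the $f_m$ are smooth, may be non-convex, and are accessed through noisy gradients. The multiple gradient descent algorithm (MGDA) steps against the shortest convex combination of the gradients \citep{fliege2000,desideri2012}. That combination depends nonlinearly on the gradients, so noise turns into bias \citep{liu2021,zhou2022}. \citet{fernando2022} proposed MoCo to remove the bias. It keeps a running average of each gradient and improves the combination weights by one projected step per iteration.

The method is short to state, but the proof of its main theorem \citep[Theorem~1]{fernando2022} is long. It proves a rate for the running averages, then for the weights, then for the update direction, and finally for stationarity. Shorter analyses have since been found for related methods. To our knowledge, all of them change the weight update or the gradient estimator, and so do not cover this theorem; see Table~\ref{tab:comp}. We therefore ask:
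\begin{center}
\emph{Can the convergence of MoCo itself be read directly from its three updates,\\ without first proving that any auxiliary sequence converges?}
\end{center}

\begin{table}[tb]
\small\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{l|p{3.7cm}|X}
\hline\hline
Analysis & Algorithm & Intermediate results\\
\hline\hline
\citet{fernando2022} & MoCo, biased estimates & Sensitivity of the regularized weights; regularization error; rate for the averages; rate for the weights; descent property of MGDA\\ \hline
\citet{chen2026} & MoCo with exactly solved weights, unbiased estimates & Descent property of MGDA; continuity of the stationarity measure; control of the estimation error\\ \hline
\citet{chayti2026} & Entropic weights and one average, unbiased estimates & Descent bound; mirror descent bound; bound on weight increments; rate for the average\\ \hline
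This paper & MoCo, biased estimates & Decrease of one potential (Lemma~\ref{lem:main})\\
\hline\hline
\end{tabularx}
\caption{The original proof, two recent analyses of related methods, and the present proof. The middle rows prove different theorems, which are more general in other respects; see Section~\ref{sec:related}.}
\label{tab:comp}
\end{table}

\textbf{Our contributions.} We show that it can.
\begin{enumerate}
\item[\bf C1)] \textbf{(A direct proof).} We prove the main theorem for MoCo with the exponent $1/6$ in place of $1/12$. Besides elementary inequalities, the proof uses only the quadratic upper bound for smooth functions and the nonexpansiveness of projections. Each of its three estimates is of a known type, credited in Section~\ref{sec:related}. Our contribution is to show that their sum is the whole proof.
\item[\bf C2)] \textbf{(One bound for all regimes).} The same inequality gives Theorems~2 and~3 of \citet{fernando2022}, which were proved there by a different argument. It also gives the exact order $K^{-1/4}$ at the step sizes of the main theorem when all objectives are bounded below.
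\end{enumerate}

\textbf{Organization.} Section~\ref{sec:background} recalls MoCo and its existing analysis. Section~\ref{sec:main} introduces the potential and states the results. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs.

\section{Background}\label{sec:background}

This section fixes the measure of progress and the algorithm. We write $[M]=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\Pi_S$ is the Euclidean projection onto $S$.

\subsection{Pareto stationarity and the multi-gradient}

Let $\nabla F(x)\in\R^{d\times M}$ have columns $\nabla f_m(x)$, and let $\Delta^M$ be the probability simplex. The multi-gradient is
\[
d(x)=\nabla F(x)\lambda^*(x),\qquad \lambda^*(x)\in\arg\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|^2 .
\]
A point $x$ is \emph{Pareto stationary} when $d(x)=0$. For random iterates $x_1,\dots,x_K$, the quantity to be bounded is
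\begin{equation}
R_K:=\frac1K\sum_{k=1}^K\E\|\nabla F(x_k)\lambda^*(x_k)\|^2 .
\end{equation}

\subsection{MoCo and its existing analysis}

MoCo maintains a model $x_k$, weights $\lambda_k\in\Delta^M$, and a matrix $Y_k=(y_{k,1},\dots,y_{k,M})$ whose $m$th column lies in the ball $\mathcal Y_m=\{y\in\R^d:\|y\|\le C_{y,m}\}$. The initial state $(x_0,\lambda_0,Y_0)$ is deterministic. Given estimates $h_{k,m}$ of $\nabla f_m(x_k)$, one iteration is
\begin{subequations}\label{eq:moco}
\begin{align}
x_{k+1}&=x_k-\alpha Y_k\lambda_k,\label{eq:x}\\
\lambda_{k+1}&=\Pi_{\Delta^M}\big(\lambda_k-\gamma(Y_k^\top Y_k+\rho I)\lambda_k\big),\label{eq:lambda}\\
y_{k+1,m}&=\Pi_{\mathcal Y_m}\big((1-\beta)y_{k,m}+\beta h_{k,m}\big),\qquad m\in[M].\label{eq:y}
\end{align}
\end{subequations}
As in the original analysis, the parameters $\alpha,\gamma>0$, $\beta\in(0,1]$ and $\rho\ge0$ depend on the horizon $K$ but not on $k$.

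\citet{fernando2022} compare $\lambda_k$ with the solution $\lambda^*_\rho(x_k)$ of a regularized version of the problem defining $\lambda^*(x_k)$. This target moves with $x_k$. They bound its speed by a sensitivity theorem \citep{dontchev2009}, whose constant grows like $1/\rho$, and they bound the effect of the regularization by a second result \citep{koshal2011}. We compare $\lambda_k$ with a constant vector, so neither result is needed.

\section{Analysis of MoCo With a Single Potential}\label{sec:main}

We first describe the potential and why it decreases. We then state the main result and the faster rates available under stronger assumptions.

\subsection{A basic analytical framework}

Define the update direction, the tracking error and their combined size by
\[
p_k:=Y_k\lambda_k,\qquad D_k:=Y_k-\nabla F(x_k),\qquad s_k:=\|p_k\|+\|D_k\| .
\]
It is enough to control $s_k$. Indeed, vectors in $\Delta^M$ have norm at most one, so
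\begin{equation}\label{eq:s}
\|d(x_k)\|\le\|\nabla F(x_k)\lambda_k\|=\|p_k-D_k\lambda_k\|\le s_k .
\end{equation}
Fix a deterministic $u\in\Delta^M$, write $f_u:=\sum_m u_mf_m$, and set
\begin{equation}\label{eq:V}
V_k:=\frac{f_u(x_k)}{\alpha}+\frac{\|\lambda_k-u\|^2}{2\gamma}+\frac{\|D_k\|^2}{\beta}.
\end{equation}
There is one term for each update, divided by the step size of that update. Apart from remainders that are made explicit below, the expected changes of the three terms in one iteration are at most
\[
-\langle\nabla F(x_k)u,p_k\rangle,\qquad \langle Y_ku,p_k\rangle-\|p_k\|^2,\qquad -\|D_k\|^2 .
\]
Neither inner product has a definite sign, but the two cancel up to $\langle D_ku,p_k\rangle\le\|D_k\|\|p_k\|$. The identity $a^2-ab+b^2=\frac14(a+b)^2+\frac34(a-b)^2$ then gives
\begin{equation}\label{eq:key}
-\|p_k\|^2+\langle D_ku,p_k\rangle-\|D_k\|^2\le-\tfrac14s_k^2 .
\end{equation}
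In words, whatever descent $f_u$ fails to make is paid for by the weights moving toward $u$. This holds whether or not $\lambda_k$ is close to optimal.

\subsection{A general convergence bound}

We work under the hypotheses of \citet{fernando2022}, with their two conditions on the bias written as one.

\begin{Assumption}\label{as:f}
Each $f_m$ is $L_m$-Lipschitz and has an $L$-Lipschitz gradient. The projection radii satisfy $L_m\le C_{y,m}\le C$.
\end{Assumption}

The original choice is $C_{y,m}=L_m$. Assumption~\ref{as:f} gives $\nabla f_m(x)\in\mathcal Y_m$ for all $x$, as well as
\begin{equation}\label{eq:bounds}
\|p_k\|\le C,\qquad \|Y_k\|\le\sqrt M\,C,\qquad \|D_k\|\le2\sqrt M\,C,\qquad R_K\le C^2 .
\end{equation}
Let $\E_k$ denote expectation conditional on $\mathcal F_k=\sigma(Y_1,\dots,Y_k)$. By \eqref{eq:moco}, the iterates $x_j$ and $\lambda_j$ are $\mathcal F_k$-measurable for all $j\le k+1$, and $x_1,\lambda_1$ are deterministic.

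\begin{Assumption}\label{as:h}
For all $m\in[M]$,
\[
\frac1K\sum_{k=1}^K\E\big\|\E_k[h_{k,m}]-\nabla f_m(x_k)\big\|^2\le\delta,
\qquad
\E_k\big\|h_{k,m}-\E_k[h_{k,m}]\big\|^2\le\sigma^2\quad(k\in[K]).
\]
\end{Assumption}

Assumptions~2 and~3 of \citet{fernando2022} are the cases $\delta=\cO(\alpha^2/\beta^2)$ and $\delta=\cO(\beta)$. Summing the changes of $V_k$ gives the next lemma, which requires no relation between the step sizes.

\begin{Lemma}\label{lem:main}
Let Assumptions~\ref{as:f} and~\ref{as:h} hold, and let $\bar u=(1/M,\dots,1/M)^\top$. For every deterministic $u\in\Delta^M$, the iterates \eqref{eq:moco} satisfy
\begin{equation}\label{eq:master}
\begin{split}
\frac1{4K}\sum_{k=1}^K\E s_k^2\le{}&\frac{f_u(x_1)-\E f_u(x_{K+1})}{\alpha K}+\frac{\|\lambda_1-u\|^2}{2\gamma K}+\frac{4MC^2}{\beta K}\\
&+2M\delta+r+\frac{2ML^2\alpha^2}{\beta^2K}\sum_{k=1}^K\E\|p_k\|^2,
\end{split}
\end{equation}
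where $r:=\frac12LC^2\alpha+M\sigma^2\beta+(MC^4+\rho^2)\gamma+\frac14\rho\|u-\bar u\|^2$.
\end{Lemma}

The main theorem is the case in which $u$ is a vertex of the simplex. From here on, $\cO(\cdot)$ hides only $C$, $L$, $\sigma$, the constants in the parameter choices and in $\delta$, and the initial gaps $f_m(x_0)-\inf f_m$ of the objectives assumed bounded below (or the bound $\bar F$ in Assumption~\ref{as:b}).

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:h} hold with $\delta=\cO(\alpha^2/\beta^2)$, and let at least one objective be bounded below. For $\alpha=\Theta(K^{-3/4})$, $\beta=\Theta(K^{-1/2})$, $\gamma=\Theta(K^{-1/3})$ and $\rho=\Theta(K^{-1/6})$, MoCo satisfies
\begin{equation}
\frac1K\sum_{k=1}^K\E\|\nabla F(x_k)\lambda^*(x_k)\|^2=\cO\big(M^{1/2}K^{-1/6}\big).
\end{equation}
In particular, the bound $\cO(M^{1/2}K^{-1/12})$ of \citet[Theorem~1]{fernando2022} holds.
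\end{Theorem}

\begin{Remark}[On the lower bound for one objective]
The original statement leaves this hypothesis implicit, and its proof uses it through the term $f_m(x_1)-\inf f_m$. It cannot be dropped: if $d=1$ and $f_m(x)=x$ for all $m$, then $R_K=1$ for any iterates.
\end{Remark}

\begin{Remark}[On the bias of the update direction]
The original proof passes through the estimate $\frac1K\sum_k\E\|d(x_k)-Y_k\lambda_k\|^2=\cO(MK^{-1/6})$ \citep[Lemma~3]{fernando2022}. In the setting of Theorem~\ref{thm:main}, that estimate is now a consequence of the proof. By \eqref{eq:s} we have $\|d(x_k)-p_k\|\le2s_k$, and \eqref{eq:srate} below bounds the mean of $s_k^2$.
\end{Remark}

\subsection{Faster rates under stronger assumptions}

Other choices of $u$ remove terms from \eqref{eq:master}. They are available once the values of all the objectives are controlled.

\begin{Assumption}\label{as:b}
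Either every $f_m$ is bounded below, or there is a constant $\bar F$ with $\|F(x_k)\|\le\bar F$ for all $k\in[K]$.
\end{Assumption}

\citet{fernando2022} assume the second alternative in their Theorems~2 and~3. The choice $u=\lambda_1$ recovers both theorems under either alternative.

\begin{Theorem}\label{thm:two}
Let Assumptions~\ref{as:f}--\ref{as:b} hold with $\delta=\cO(\alpha^2/\beta^2)$. For $\alpha=\Theta(K^{-3/5})$, $\beta=\Theta(K^{-2/5})$ and $\gamma,\rho=\cO(K^{-2/5})$, we have $R_K=\cO(MK^{-2/5})$.
\end{Theorem}

\begin{Theorem}\label{thm:three}
Let Assumptions~\ref{as:f}--\ref{as:b} hold with $\delta=\cO(\beta)$. For $\alpha,\beta=\Theta(K^{-1/2})$ with $\alpha\le\beta/(4L\sqrt M)$, and $\gamma,\rho=\cO(K^{-1/2})$, we have $R_K=\cO(MK^{-1/2})$.
\end{Theorem}

The original theorems take $\rho=0$, with $\gamma=\Theta(K^{-1})$ and $\gamma=\Theta(K^{-3/4})$ respectively. The condition on $\alpha/\beta$ in Theorem~\ref{thm:three} is the one imposed in the original proof. Finally, the choice $u=\bar u$ removes the term that is linear in $\rho$, which is the dominant term in Theorem~\ref{thm:main}.

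\begin{Theorem}\label{thm:sharp}
Add Assumption~\ref{as:b} to the hypotheses of Theorem~\ref{thm:main}. Then $R_K=\cO(K^{-1/4}+MK^{-1/3})$. If the problem is fixed and $x_0$ is not Pareto stationary, then $R_K=\Theta(K^{-1/4})$ as $K\to\infty$.
\end{Theorem}

\section{Related work}\label{sec:related}

We group the closest work by the part of the argument it bears on.

\textbf{Fixed comparison weights.} Our estimate for $\|\lambda_k-u\|^2$ is the basic inequality of online gradient descent \citep{zinkevich2003}. The idea of pairing it with the descent of a fixed combination $f_u$ is taken from the analysis of the double-sampling method MoDo by \citet{chen2024}, which is the closest precursor of our proof; see also \citet{xiao2023,zhang2025}. \citet{zhuo2026} use this pairing with a clipped variance-reduced estimator and a stopping time, which lets them handle generalized smoothness. \citet{chayti2026} use it with entropic weights and momentum in arbitrary norms. They also note that regularization costs nothing against the uniform weights, and the upper bound in Theorem~\ref{thm:sharp} uses the Euclidean form of that observation. These last two analyses prove a separate bound on the estimation error and insert it into a descent inequality. In our proof, \eqref{eq:key} absorbs that error within the iteration where it occurs.

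\textbf{Gradient tracking.} The one-step estimate for a running average is standard in stochastic compositional optimization \citep{wang2017}, and a longer form of it appears in \citet{fernando2022}. Including the squared estimation error in a potential is also familiar from single-objective problems \citep{cutkosky2019,ghadimi2020}. The method MoCo+ \citep{fernando2024} keeps \eqref{eq:x} and \eqref{eq:lambda} with $\rho=0$, replaces \eqref{eq:y} by a variance-reduced update, and obtains a faster rate without bounded function values.

\textbf{Exactly solved weights.} \citet{chen2026} gives a short analysis of stochastic MGDA that needs no gradient bound. She extends it to a variant of MoCo that solves the weight problem exactly at each step, improving a rate of \citet{chen2024} to $\cO(K^{-1/2})$. The argument rests on the inequality $\langle y_{k,m},p_k\rangle\ge\|p_k\|^2$ for the exact minimizer. That inequality can fail for the weights produced by \eqref{eq:lambda}.

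\section{Conclusions}\label{sec:conclusion}

The three convergence theorems for MoCo follow from the decrease of the potential \eqref{eq:V}, and the main one follows with a better exponent. Neither the regularization nor the accuracy of the weights is needed for stationarity. For the same reason, the argument does not show that individual steps decrease all the objectives at once. It also keeps the original assumption of bounded gradients.

\appendix

\section{Proof of Lemma~\ref{lem:main}}

\begin{proof}
\textbf{The model.} The gradient $\nabla f_u=\nabla F\,u$ is $L$-Lipschitz and $\|p_k\|\le C$, so \eqref{eq:x} gives
\begin{equation}\label{eq:one}
\frac{f_u(x_{k+1})-f_u(x_k)}{\alpha}\le-\langle\nabla F(x_k)u,p_k\rangle+\tfrac12LC^2\alpha .
\end{equation}

\textbf{The weights.} The projection in \eqref{eq:lambda} fixes $u$, so $\|\lambda_{k+1}-u\|\le\|\lambda_k-u-\gamma(Y_k^\top p_k+\rho\lambda_k)\|$. Squaring, and using $\|Y_k^\top p_k+\rho\lambda_k\|^2\le2(MC^4+\rho^2)$, we get
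\begin{equation}\label{eq:two}
\frac{\|\lambda_{k+1}-u\|^2-\|\lambda_k-u\|^2}{2\gamma}\le\langle Y_ku,p_k\rangle-\|p_k\|^2+\rho\langle\lambda_k,u-\lambda_k\rangle+(MC^4+\rho^2)\gamma .
\end{equation}
The entries of $u-\lambda_k$ sum to zero, so $\langle\lambda_k,u-\lambda_k\rangle=\langle\lambda_k-\bar u,u-\lambda_k\rangle\le\frac14\|u-\bar u\|^2$.

\textbf{The averages.} Let $H_k=(h_{k,1},\dots,h_{k,M})$ and $B_k=\E_k[H_k]-\nabla F(x_k)$. The projections in \eqref{eq:y} fix the columns of $\nabla F(x_{k+1})$, so
\[
\|D_{k+1}\|\le\|(1-\beta)Y_k+\beta H_k-\nabla F(x_{k+1})\|=\big\|(1-\beta)D_k+\beta A_k+\beta(H_k-\E_k[H_k])\big\|,
\]
where $A_k:=B_k+(\nabla F(x_k)-\nabla F(x_{k+1}))/\beta$. Both $D_k$ and $A_k$ are $\mathcal F_k$-measurable, and the last summand has conditional mean zero. By convexity of the squared norm,
\[
\E_k\|D_{k+1}\|^2\le(1-\beta)\|D_k\|^2+\beta\|A_k\|^2+M\sigma^2\beta^2 .
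\]
Since $\|\nabla F(x_k)-\nabla F(x_{k+1})\|\le\sqrt M L\alpha\|p_k\|$, it follows that
\begin{equation}\label{eq:three}
\frac{\E_k\|D_{k+1}\|^2-\|D_k\|^2}{\beta}\le-\|D_k\|^2+2\|B_k\|^2+\frac{2ML^2\alpha^2}{\beta^2}\|p_k\|^2+M\sigma^2\beta .
\end{equation}

\textbf{The sum.} Adding \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} and applying \eqref{eq:key} yields
\[
\E_k[V_{k+1}]-V_k\le-\tfrac14s_k^2+2\|B_k\|^2+r+\frac{2ML^2\alpha^2}{\beta^2}\|p_k\|^2 .
\]
Each $V_k$ is a bounded random variable by \eqref{eq:bounds}. Take expectations and average over $k\in[K]$. Dropping the two squared norms in $V_{K+1}$, and using $\|D_1\|^2\le4MC^2$ and $\frac1K\sum_k\E\|B_k\|^2\le M\delta$, we obtain \eqref{eq:master}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $f_j$ be bounded below, and let $u$ be the $j$th vertex of $\Delta^M$. Then
\[
f_u(x_1)-\E f_u(x_{K+1})\le f_j(x_0)-\inf f_j+\alpha C^2=\cO(1).
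\]
Since $\|p_k\|\le C$, the six terms on the right of \eqref{eq:master} are, in order and up to constants, at most
\[
K^{-1/4},\qquad K^{-2/3},\qquad MK^{-1/2},\qquad MK^{-1/2},\qquad MK^{-1/3}+K^{-1/6},\qquad MK^{-1/2}.
\]
With \eqref{eq:s} this gives
\begin{equation}\label{eq:srate}
R_K\le\frac1K\sum_{k=1}^K\E s_k^2=\cO\big(K^{-1/6}+MK^{-1/3}\big).
\end{equation}
Put $t=M^{1/2}K^{-1/6}$. If $t\le1$, the right side is $\cO(t+t^2)=\cO(t)$. If $t>1$, then $R_K\le C^2\le C^2t$ by \eqref{eq:bounds}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:two}--\ref{thm:sharp}}

One iteration changes $f_u$ by at most $\alpha C^2$. Under the two alternatives of Assumption~\ref{as:b}, the difference $f_u(x_1)-f_u(x_{K+1})$ is therefore at most $\max_m(f_m(x_0)-\inf f_m)+\alpha C^2$ and $2\bar F+\alpha C^2$ respectively. Hence the first term on the right of \eqref{eq:master} is $\cO(1/(\alpha K))$, uniformly in $u$.

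\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $u=\lambda_1$, which is deterministic. The second term of \eqref{eq:master} vanishes. Each of $1/(\alpha K)$, $1/(\beta K)$, $\delta$, $\alpha$, $\beta$, $\gamma$, $\rho$ and $\alpha^2/\beta^2$ is $\cO(K^{-2/5})$. The claim follows from $\|p_k\|\le C$ and \eqref{eq:s}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $u=\lambda_1$ again. We have $2ML^2\alpha^2/\beta^2\le\frac18$ and $\|p_k\|\le s_k$, so the last term of \eqref{eq:master} is at most half of the left side. Subtracting it and using \eqref{eq:s} gives
\[
R_K=\cO\Big(\frac1{\alpha K}+MK^{-1/2}\Big)=\cO(MK^{-1/2}).
\]
The last step remains valid if $\alpha$ is scaled by $M^{-1/2}$ to meet the condition on $\alpha/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $u=\bar u$. Then $r=\cO(MK^{-1/3})$, and the other five terms are bounded as in Appendix~\ref{app:main}. This proves the upper bound.

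For the lower bound, let $g=\|d(x_0)\|>0$. Since $\|x_k-x_0\|\le C\alpha k$, every $\lambda\in\Delta^M$ satisfies
\[
\|\nabla F(x_k)\lambda\|\ge\|\nabla F(x_0)\lambda\|-LC\alpha k\ge g-LC\alpha k .
\]
Thus $\|d(x_k)\|\ge g/2$ for all $k\le n:=\lfloor g/(2LC\alpha)\rfloor=\Theta(K^{3/4})$. For large $K$ we have $n\le K$, and so $R_K\ge g^2n/(4K)=\Omega(K^{-1/4})$.
\end{proof}

\end{document}
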